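# The stochastic complexity of local spin models: where does simplicity end?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic complexity of a model measures the range of data it can fit. For spin models it is fixed by the loops formed by the interactions, but it has been evaluated only for very special arrangements of loops. We determine its leading order for the nearest-neighbour Ising model in every dimension, with and without fields, and find a dichotomy. Let $m$ be the number of parameters. If the loops have a generating set in which each interaction occurs at most twice, the log Fisher volume is $O(m\log\log m)$, and the BIC penalty is correct even with far fewer samples than parameters. This covers all planar zero-field Ising models and the three-dimensional Ising gauge theory. Three occurrences already allow the opposite behaviour. The square lattice with fields and all hypercubic lattices of dimension at least three have log Fisher volume $\frac m2\log m+O(m\log\log m)$, the largest possible leading order. When data are scarce, their exact complexity is twice the BIC penalty. The upper bound comes from a general inequality that turns short certificates for ground states into bounds on complexity.

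---

Physics favours models whose interactions are few and local. It is natural to ask whether information theory also regards these models as simple.

Beretta, Battistin, de Mulatier, Mastromatteo and Marsili [1] set up this question for spin models of arbitrary order, within Minimum Description Length [2]. They showed that complexity depends only on the loops of a model. They evaluated it for independent operators, for complete models, and numerically for non-overlapping loops and for four spins. They conjectured that simplicity is governed by how the loops overlap, and suggested that independent operators are the most complex arrangement.

Later exact results concern products of complete models [3, 4]. Fisher volumes have also been bounded for logistic regression [5, 6], where unbounded weights are known to affect the leading regret [7]. Bounds from real algebraic geometry apply to any discrete exponential family [8, 9], but for a lattice with $m$ couplings they give nothing below order $m\log m$. To our knowledge, the leading order was open even for the two-dimensional Ising model.

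Here we treat the first two levels of overlap beyond those of Ref. [1]. The main text states the results, and the Supporting Information (SI) contains the proofs.

### Spin models and their loops

A model $\mathcal M$ is a set of $m$ distinct operators $\phi^\mu(\boldsymbol s)=\prod_{i\in\mu}s_i$, with $\mu\neq\emptyset$ and $s_i=\pm1$. It defines the distributions
$$P(\boldsymbol s\mid\boldsymbol g)\propto\exp\sum_{\mu\in\mathcal M} g^\mu\phi^\mu(\boldsymbol s),\qquad \boldsymbol g\in\mathbb R^m .$$
Every operator has its own parameter. A *loop* is a set of operators whose product is identically 1. Loops form a group under symmetric difference.

The *overlap* of $\mathcal M$ is the least $k$ such that this group has a generating set in which each operator occurs at most $k$ times. It is gauge invariant. Independent operators have overlap 0, and non-overlapping loops have overlap 1.

### Two measures of stochastic complexity

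The exact complexity for $N$ samples, and the log volume in the Fisher metric $\mathbb J$, are
$$C_N=\log\sum_{\hat{\boldsymbol s}}\sup_{\boldsymbol g}P(\hat{\boldsymbol s}\mid\boldsymbol g),\qquad c_{\mathcal M}=\log\int d\boldsymbol g\,\sqrt{\det\mathbb J(\boldsymbol g)} .$$
The sum runs over all datasets of size $N$. For a fixed model and $N\to\infty$, one has $C_N\simeq\frac m2\log\frac N{2\pi}+c_{\mathcal M}$ [1, 2]. The BIC keeps only the term $\frac m2\log N$. We study both quantities as $m\to\infty$.

## Which local models are simple?

### Two loops per operator

**Theorem 1.** *Every spin model with overlap at most 2 satisfies*
$$|c_{\mathcal M}|=O(m\log\log m),\qquad C_N=\tfrac m2\log N+O(m\log\log m)\quad(1\le N\le e^m),$$
*with absolute constants. The same holds for every pairwise model whose interaction graph has no $K_5$ minor. Here fields count as edges to one extra vertex.*

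A planar zero-field Ising model has overlap at most 2, because its faces generate its loops; this is Mac Lane's planarity condition [10]. So does Wegner's gauge theory [11] in a three-dimensional box. Its operators are the four-spin plaquettes, and its loops are generated by the unit cubes.

### Three loops per operator

Consider the nearest-neighbour model on $\{1,\dots,L\}^d$ with free boundaries, where $d$ is fixed and $L\to\infty$.

**Theorem 2.** *Suppose that $d\ge2$ and every site has a field, or that $d\geq 3$ and no site has one. Then*
$$c_{\mathcal M}=\tfrac m2\log m+O(m\log\log m),\qquad C_N=m\log N+O(m\log\log m)\quad(1\le N\le m).$$
*For $d=2$, fields on a suitable set of $O(L^2/\log L)$ sites suffice. Every spin model obeys $c_{\mathcal M}\le\frac m2\log m+O(m)$ and $C_N\le m\log(N+1)$, so both leading terms are maximal.*

The remaining hypercubic cases, the chain and the zero-field square lattice, fall under Theorem 1.

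The square lattice with fields has overlap at most 3. Indeed, its loops are generated by the plaquettes and by the triangles $\{s_i,s_j,s_is_j\}$ along a Hamiltonian path. Its interaction graph also has no $K_6$ minor. Both hypotheses of Theorem 1 are therefore sharp.

### Ground states control complexity

Both theorems are proved through ground states. For Theorem 1, we write the energy above the ground state as a non-negative combination of $O(m)$ non-negative functions. The Blaschke–Santaló inequality then bounds the volume of the distributions on which these functions have roughly given averages. Such factorizations come from the theory of extended formulations [12]. Volume products play a similar role in polytope approximation [13].

For Theorem 2, a small part of the lattice broadcasts a message, and the rest is divided into boxes. The message tells each box to compare one linear combination of its couplings with a threshold. Different messages label degenerate ground states, which together record each coupling to almost $\log m$ nats. Castillo and Ferroni used a few auxiliary coordinates to build 0/1-polytopes with almost factorially many facets [14]. Our construction has a similar aim, but must use nearest-neighbour interactions. Reading couplings from the boundary of a box is a zero-temperature analogue of the inverse problem for resistor networks [15].

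### Summary

Up to $O(m\log\log m)$, the complexities are as follows.

| Model | $c_{\mathcal M}$ | $C_N$ for $N\le m$ |
|---|---|---|
| Complete [1] | $-\frac m2\log m$ | $0$ |
| Overlap at most 2 | $0$ | $\frac m2\log N$ |
| Lattices of Theorem 2 | $\frac m2\log m$ | $m\log N$ |

## Conclusion

Locality does not make a model simple. On hypercubic lattices, the boundary between the two behaviours is the one Barahona found between polynomial and NP-hard ground-state problems [16].

The results support the thesis of Ref. [1] that arrangement matters more than order. In three dimensions, the four-spin gauge theory is far simpler than the pairwise model. However, the suggested bound $c_{\mathcal M}\le m\log\pi$ fails, and greater overlap can raise complexity. Fields on a vanishing fraction of sites change the leading order, so it cannot be computed from the statistics of local neighbourhoods.

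Our estimates are asymptotic, and the constants in Theorem 2 are large. We do not know whether $O(m\log\log m)$ in Theorem 1 can be improved to $O(m)$, or whether that theorem extends to the torus.

# Supporting Information

## SI-0. General framework

Put $x_\mu=(1-\phi^\mu(\boldsymbol s))/2$ and $w=2\boldsymbol g$. The set $\mathcal X\subseteq\{0,1\}^m$ of possible *states* $x$ consists of the vectors with even sum on every loop. It spans $\mathbb R^m$, since distinct operators are orthogonal. Each state has the same number of preimages, so both complexities can be computed from
$$P_w(x)=e^{-w\cdot x}/Z(w),\qquad x\in\mathcal X .$$
The Fisher matrix $J(w)$ is the covariance of $x$. The mean $\xi(w)$ is a diffeomorphism onto the interior of $\mathcal F=\operatorname{conv}\mathcal X$, with Jacobian $-J$.

Let
$$\mathcal N=\{w:\ w\cdot x\ge0\text{ for all }x\in\mathcal X\}$$
be the cone on which $0$ is a ground state. On this cone $Z\ge1$.

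For $x^0\in\mathcal X$, the map $x\mapsto x\oplus x^0$ permutes $\mathcal X$ and acts on $w$ by sign changes. Taking $x^0$ to be a ground state shows that at most $2^m$ such images of $\mathcal N$ cover $\mathbb R^m$. Restricting $w$ to $\mathcal N$ therefore lowers $c_{\mathcal M}$ and $C_N$ by at most $m\log2$.

We write $|\cdot|$ for volume, and $\kappa_m\le(2\pi e/m)^{m/2}$ for the volume of the unit ball.

## SI-1. A general upper bound

A *dictionary* is a list of non-negative functions $z_i$ on $\mathcal X$. It *certifies* $w$ if there are $y_i\ge0$ with $w\cdot x=\sum_iy_iz_i(x)$ for all $x\in\mathcal X$.

**Theorem 3.** *Assume the following.*

1. *The cone $\mathcal N$ is generated by vectors with entries in $\{0,\pm1\}$.*
2. *There are $Q$ dictionaries, each with at most $F$ functions, such that every $w\in\mathcal N$ is certified by one of them.*

*Put $\Lambda=Q\,[1+\log_2(20Fm^3)]^F$. Then*
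$$c_{\mathcal M}\le\log\Lambda+O(m),\qquad C_N\le\tfrac m2\log N+\log\Lambda+O(m)\quad(N\le e^m).$$

We use two classical facts about an origin-symmetric convex body $\mathcal K\subset\mathbb R^m$ and its polar $\mathcal K^\circ$ [17]:

- **Blaschke–Santaló.** $|\mathcal K||\mathcal K^\circ|\le\kappa_m^2$.
- **Milman.** For some invertible linear map $A$, each of $A\mathcal K$ and $A^{-T}\mathcal K^\circ$ is covered by $e^{O(m)}$ unit balls.

### Large couplings can be discarded

Let $R=20m^3$ and $\mathcal N_R=\{w\in\mathcal N:\|w\|_\infty\le R\}$. By Carathéodory's theorem, any $w\in\mathcal N$ is a sum $\sum_{j\le m}t_ja_j$, with $t_j\ge0$ and non-zero $a_j\in\mathcal N\cap\{0,\pm1\}^m$. Each $a_j\cdot x$ is an integer between $0$ and $m$.

Some $t_j$ is at least $\|w\|_\infty/m$. For this $j$,
$$a_j^TJa_j\le E_w(a_j\cdot x)^2\le m^22^me^{-\|w\|_\infty/m}.$$
This bounds the least eigenvalue of $J$, and the others are at most $m$. Hence $\det J\le(2m)^{m+1}e^{-\|w\|_\infty/m}$. The Fisher volume of $\mathcal N\setminus\mathcal N_R$ is thus at most
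$$(2m)^{(m+1)/2}e^{-R/4m}\int e^{-\|w\|_\infty/4m}dw=(2m)^{(m+1)/2}e^{-5m^2}(8m)^m m!\le1 .$$

For $C_N$ we truncate, following Straszak and Vishnoi [18]. Let $w'=\sum_j\min(t_j,2m)a_j\in\mathcal N_R$. For every $x$, either $w'\cdot x=w\cdot x$ or $2m\le w'\cdot x\le w\cdot x$. Therefore $Z(w')\le Z(w)+2^me^{-2m}$, and $P_w\le(1+e^{-m})P_{w'}$ pointwise. For $N\le e^m$, restricting to $\mathcal N_R$ costs at most a factor $e$ in any likelihood.

### Signatures

Discard zero functions and scale the others so that $\max z_i=1$. The coefficients of any $w\in\mathcal N_R$ then satisfy $y_i\le mR$.

Let $p$ be a distribution on $\mathcal X$ with mean $\xi$. Call $(w,p)$ *admissible* if $w\in\mathcal N_R$ and $w\cdot\xi\le m$. Its *signature* consists of the first dictionary that certifies $w$, together with the integers
$$\big\lceil\log_2\max(E_pz_i,\ 1/(FR))\big\rceil .$$
There are at most $\Lambda$ signatures. If admissible pairs $(w,p)$ and $(w',p')$ have the same signature, then $E_{p'}z_i\le2E_pz_i+2/(FR)$. Consequently
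$$0\le w\cdot\xi'=\sum_iy_iE_{p'}z_i\le2\,w\cdot\xi+2m\le4m. \tag{1}$$

### The Fisher volume

For $w\in\mathcal N_R$, the pair $(w,P_w)$ is admissible. Indeed, $w\cdot\xi(w)$ equals the entropy of $P_w$ minus $\log Z$, which is at most $m\log 2$.

Let $U$ be the Borel set of $w$ for which this pair has a given signature. We may assume $|U|>0$. Let $\mathcal K$ be the closed convex hull of $U\cup(-U)$. By (1), $\xi(U)\subseteq4m\mathcal K^\circ$. Cauchy–Schwarz and Blaschke–Santaló give
$$\int_U\sqrt{\det J}\,dw\le\sqrt{|U|\,|\xi(U)|}\le(4m)^{m/2}\kappa_m\le(8\pi e)^{m/2}.$$
Summing over signatures proves the first bound.

### Finite samples

For a dataset $\hat x\in\mathcal X^N$, let $p$ be its empirical distribution and $\xi$ its mean. Choose a maximizer $w$ of its likelihood over $\mathcal N_R$. Comparison with the parameter $0$ gives $w\cdot\xi+\log Z(w)\le m\log2$, so $(w,p)$ is admissible.

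Fix a signature. Let $\mathcal K$ be the convex hull of the unit ball and of all the corresponding vectors $\pm w$. By (1) and $\|\xi\|_2\le\sqrt m$, all the corresponding means lie in $4m\mathcal K^\circ$. With Milman's map $A$, set
$$u=2\sqrt m\,Aw,\qquad v=A^{-T}\xi/(2\sqrt m).$$
The vectors $u-v$ lie in $e^{O(m)}$ balls of radius $4\sqrt m$. We can therefore split these datasets into $e^{O(m)}N^{m/2}$ groups, within each of which $u-v$ ranges over a set of diameter at most $2\sqrt{m/N}$. This adapts Dudley's method for approximating convex bodies [19].

Let $\hat x,\hat x'$ be in one group. Since $P_{w'}(\hat x')\ge P_w(\hat x')$,
$$\log\frac{P_w(\hat x)}{P_{w'}(\hat x)}\le\log\frac{P_w(\hat x)P_{w'}(\hat x')}{P_{w'}(\hat x)P_w(\hat x')}=-N(u-u')\cdot(v-v')\le\frac N4\|(u-v)-(u'-v')\|_2^2\le m .$$
Fix $\hat x'$ and sum over $\hat x$. The maximized likelihoods of one group add up to at most $e^m$, which proves the second bound. ∎

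## SI-2. Proof of Theorem 1

### The graph of loops

Take a minimal generating set of loops in which each operator occurs at most twice. Form a multigraph with one vertex per generator and one extra vertex. Each operator is an edge joining the generators that contain it, with any missing ends placed at the extra vertex.

There are $m$ edges and $\nu\le m+1$ vertices. The states are the edge sets with all degrees even. Write $\delta S$ for the set of edges leaving a vertex set $S$. Every $\delta S$ is a loop of the model, so if it is non-empty it has at least three edges.

Fix $w\in\mathcal N$. Let $D$ be the set of edges with $w_e<0$, and let $T$ be the set of vertices of odd degree in $D$. Call a vertex set $S$ *odd* if $|S\cap T|$ is odd, and *even* otherwise.

As $x$ ranges over $\mathcal X$, the vector $j=x\oplus1_D$ ranges over all *$T$-joins*: the edge sets whose odd-degree vertices are exactly $T$. Moreover,
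$$w\cdot x=\sum_e|w_e|j_e-\sum_{e\in D}|w_e|.$$
Thus $D$ is a minimum $T$-join for the weights $|w_e|$.

The Edmonds–Johnson theorem [20] states that this minimum equals the maximum of $\sum_{S\text{ odd}}y_S$, subject to $y_S\ge0$ and
$$r_e:=|w_e|-\sum_{S:\,e\in\delta S}y_S\ge0\quad\text{for all }e .$$
For any optimal $y$, writing $j(\delta S)=\sum_{e\in\delta S}j_e$, we obtain
$$w\cdot x=\sum_er_ej_e+\sum_Sy_S\,[\,j(\delta S)-1\,]. \tag{2}$$

All terms in (2) are non-negative, so all vanish at $x=0$. Hence $r_e=0$ on $D$, and $|D\cap\delta S|=1$ whenever $y_S>0$. The functions that occur in (2) are therefore of the form
$$x_e\qquad\text{or}\qquad\sum_{f\in\delta S\setminus\{e\}}x_f-x_e\quad(e\in\delta S). \tag{3}$$
This proves hypothesis 1 of Theorem 3.

### The lower bounds

The forms (3) are non-negative on the cube $[\frac13,\frac23]^m$, because $|\delta S|\ge3$. The cube thus lies in the tangent cone of $\mathcal F$ at $0$. By the symmetries of SI-0, it lies in the tangent cone at every vertex, and hence in $\mathcal F$. Since $\det J\le1$,
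$$e^{c_{\mathcal M}}\ge\int\det J\,dw=|\mathcal F|\ge3^{-m}.$$

By volume comparison, the open cube contains $e^{-O(m)}N^{m/2}$ points at mutual distances greater than $2\sqrt{m/N}$. Each is the mean of some $P_w$. By Markov's inequality, the empirical mean of $N$ samples from $P_w$ lies within $\sqrt{m/N}$ of that point with probability at least $3/4$. These events are disjoint, so $C_N\ge\frac m2\log N-O(m)$.

### Uncrossing

It remains to verify hypothesis 2 with $F=O(m)$ and $\log Q=O(m\log\log m)$.

The optimal vectors $y$ form a compact set. Choose one that minimizes $\sum y_S|S|$ and, subject to this, maximizes $\sum y_S|S|^2$. Its support $\mathcal S$ has three properties. In each case, the replacement described below moves a small amount of weight between odd sets, preserves $\sum y_S$, and decreases no $r_e$.

**(a) Every $S\in\mathcal S$ is connected.** Otherwise, replace $S$ by one of its odd components. This lowers $\sum y_S|S|$.

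**(b) The family is laminar:** any two members are nested or disjoint. Suppose $S,S'$ are neither. If $S\cap S'$ is odd, replace them by $S\cap S'$ and $S\cup S'$. This preserves $\sum y_S|S|$ and raises $\sum y_S|S|^2$. Otherwise, replace them by $S\setminus S'$ and $S'\setminus S$, which lowers $\sum y_S|S|$.

**(c) If $S'\subsetneq S$ are in $\mathcal S$, every component of $S\setminus S'$ is even.** The set $S\setminus S'$ is even. If it had an odd component, it would split into odd sets $A,B$ with no edges between them. Then
$$1_{\delta A}+1_{\delta B}=1_{\delta(S\setminus S')}\le1_{\delta S}+1_{\delta S'}.$$
Replacing $S,S'$ by $A,B$ would lower $\sum y_S|S|$.

### Compressing the certificate

Recording $\mathcal S$ itself would be too expensive. We record a coarser family that forgets the order within long chains.

Assign to $S\in\mathcal S$ the level $\lfloor\log_2|S|\rfloor$. No set contains two disjoint sets of its own level. Each level therefore consists of chains $S_0\subsetneq\dots\subsetneq S_k$ whose *tops* $S_k$ are disjoint.

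The *pieces* of a chain are $S_0$ and the components of the sets $S_i\setminus S_{i-1}$. They partition the top, and each $S_i$ is a union of pieces. By (c), $S_0$ is the only odd piece.

Let $\mathcal P$ be the family of all tops and pieces. By (a) and (b), a member of $\mathcal S$ of lower level than a given chain is either disjoint from its top or contained in one of its pieces. It follows that:

- $\mathcal P$ is a laminar family of connected sets, so $|\mathcal P|\le2\nu$;
- each vertex lies in at most $2+2\log_2\nu$ members of $\mathcal P$;
- if a chain has more than one set, the *children* of its top (the maximal members of $\mathcal P$ properly inside it) are exactly its pieces.

Label each vertex by the number of members of $\mathcal P$ that contain it. Label each edge by the number that contain both its ends. These labels determine $\mathcal P$: its members of depth $h$ are the components of the subgraph with labels at least $h$. Hence the number of possible pairs $(D,\mathcal P)$ is at most
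$$Q=2^m(3+2\log_2\nu)^{m+\nu}.$$

The dictionary of $(D,\mathcal P)$ contains every $j_e$, and $j(\delta S)-1$ for every odd $S\in\mathcal P$. It also contains the following functions, for each $S\in\mathcal P$ that is the union of its children and has exactly one odd child $S_0$.

Contract each child to a node, and contract the complement of $S$ to an exterior node. In the contracted graph, $j$ has odd degree only at $S_0$ and at the exterior. It therefore decomposes into cycles and a path from $S_0$ to the exterior. For each $x$, fix such a decomposition and orient its cycles and its path. For each ordered pair of distinct adjacent nodes, let $z_{ab}(x)$ count the edges of $j$ oriented from $a$ to $b$.

Let $S'$ be any union of children that includes $S_0$. Exactly one more edge leaves $S'$ than enters it, so
$$j(\delta S')-1=2\sum_{a\text{ outside }S',\ b\text{ inside }S'}z_{ab}(x).$$
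This applies to every set in a chain of length greater than one. Together with (2), it shows that the dictionary certifies $w$.

Each edge joins two different children of at most one member of $\mathcal P$. In total there are thus at most $m$ adjacent pairs of children, and at most $2\nu$ pairs of a child and an exterior. Therefore
$$F\le m+2\nu+2(m+2\nu)=O(m).$$
Theorem 3 now gives the upper bounds for overlap at most 2.

### Graphs with no $K_5$ minor

Here $\mathcal F$ is the cut polytope of the interaction graph. Barahona and Mahjoub [21] showed that it is defined by $0\le x_e\le1$ and
$$\sum_{e\in A}(1-x_e)+\sum_{e\in\ell\setminus A}x_e\ge1,$$
where $\ell$ is a cycle and $A\subseteq\ell$ has odd size. This gives hypothesis 1 and $[\frac13,\frac23]^m\subseteq\mathcal F$. The lower bounds follow as before.

We may assume there are no isolated vertices. By Wagner's theorem [22], the graph is a spanning subgraph of one obtained by gluing planar graphs and copies of a fixed eight-vertex graph along cliques of size at most three. The parts have total size $O(m)$. Give the added edges zero coupling, and choose one spin configuration representing each state.

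Across one gluing, write the non-negative energy $w\cdot x$ as $E_1+E_2$. Let $f$ be the minimum of $E_2$ given the spins of the shared clique. It is an even function of at most three spins. It vanishes when they are aligned, since $E_1+E_2\ge0$ and both terms vanish at $x=0$. Thus $f$ is a linear form in the edge variables of the clique.

Now $E_1+f$ and $E_2-f$ are non-negative energies on the two sides. By induction, $w\cdot x$ is a sum of non-negative energies on the parts. Use the dictionaries above for planar parts, and the indicators of all states for eight-vertex parts. Concatenation gives $F=O(m)$ and $\log Q=O(m\log\log m)$. ∎

## SI-3. Bounds valid for every spin model

### The largest possible complexity

The sufficient statistics take at most $(N+1)^m$ values. Each value contributes at most 1 to $e^{C_N}$, so $C_N\le m\log(N+1)$.

For $c_{\mathcal M}$ we use the standard integral-geometric argument [8]. The map $w\mapsto\sqrt{P_w}$ embeds the model in a unit sphere, and the Fisher metric is four times the induced metric. By Crofton's formula, the volume of the image is half the area $|S^m|$ of the unit $m$-sphere, times the mean number of intersections with a random subspace of codimension $m$.

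These intersections are almost surely transversal. They solve $m$ multilinear equations in the variables $e^{-w_\mu/2}$, so the multihomogeneous Bézout theorem bounds their number by $m!$. Hence
$$c_{\mathcal M}\le\log\big(2^{m-1}|S^m|\,m!\big)=\tfrac m2\log m+O(m).$$

### Counting ground-state sets

**Lemma 1.** *Suppose that $W$ distinct subsets of $\mathcal X$ each consist of $K$ affinely independent states, and that each is the set of minimizers of some $w\cdot x$. Then*
$$C_N\ge\log W-K\quad(N\ge K),\qquad c_{\mathcal M}\ge\log W-\tfrac m2\log m-O(m).$$

*Proof.* The uniform distribution on each of these sets is a limit of distributions $P_w$. The $K!$ orderings of the set therefore contribute at least $K!/K^K\ge e^{-K}$ to $e^{C_K}$. Also, $C_N$ is non-decreasing in $N$, as one sees by summing over the last sample inside the supremum. This proves the first bound.

Let $\{x^0,\dots,x^{K-1}\}$ be one of the sets. Choose faces $\mathcal F_0\subset\dots\subset\mathcal F_m=\mathcal F$ with $\dim\mathcal F_i=i$, such that $\mathcal F_i=\operatorname{conv}(x^0,\dots,x^i)$ for $i<K$. Let $\mathcal X_i$ be the set of states that first appear in $\mathcal F_i$. Thus $\mathcal X_i=\{x^i\}$ for $i<K$.

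For $1\le i\le m$, choose an affine function $a_i$ that vanishes on $\mathcal F_{i-1}$ and is positive on the rest of $\mathcal F$. These functions form a basis modulo constants, so we can parametrize the model by $P\propto\exp\sum_it_ia_i$.

The unnormalized weight of $\mathcal X_0$ is 1. That of $\mathcal X_i$ depends only on $t_1,\dots,t_i$, and increases from $0$ to $\infty$ with $t_i$, with positive derivative. Therefore $w\mapsto(q_i)=(P_w(\mathcal X_i))$ is a diffeomorphism onto the open simplex.

Merging states can only decrease Fisher information. The region where all $q_i\ge1/(2m+2)$ thus has Fisher volume at least
$$\int_{\{q_i\ge1/(2m+2)\}}\prod_{i=0}^m q_i^{-1/2}\,dq\ \ge\ \frac{2^{-m}}{m!}(m+1)^{(m+1)/2}\ \ge\ 2^{-m}m^{-m/2}.$$
For any $w$, at most $2m+2$ states have probability at least $1/(2m+2)$. So $w$ belongs to at most $2^{2m+2}$ of the $W$ regions. Summing their volumes proves the second bound. ∎

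## SI-4. Proof of Theorem 2

We construct many ground-state sets and apply Lemma 1. Spins are written as bits, and a bond is called *rigid* if a penalty forces its ends to agree. Constants may depend on $d$.

### Reading a box from its boundary

Take the box $\{1,\dots,B\}^d$, with $d\ge2$, and its exterior neighbours as boundary sites. Its energy is
$$E_\theta(\sigma)=\sum_{\{v,v'\}}\theta_{vv'}|\sigma_v-\sigma_{v'}|+\sum_v\theta_v\sigma_v .$$
The first sum runs over bonds meeting the box. The second runs over its sites, and is omitted for a box without fields.

For $a$ in the box and $\epsilon\in\{\pm1\}^d$ with $\epsilon_1=1$, define the orthant
$$O_{a,\epsilon}=\{v:\ \epsilon_kv_k\le\epsilon_ka_k\text{ for all }k\}.$$
A *pattern* is the indicator of an orthant or of its complement.

**Lemma 2.** *There is an integer vector $\theta^0$, with entries at most $(B+1)^{d+1}$ in size, for which every pattern, and the zero configuration, is the unique ground state given its boundary values. The linear forms $\theta\mapsto E_\theta(\pi)$, as $\pi$ ranges over patterns, have rank $b\ge\dim\theta-O(B^{d-1})$.*

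*Proof.* Set the fields to zero and put $\Theta=(B+1)^{d+1}$. Give the bond $\{v,v+e_1\}$ weight $\Theta-v_1$, and all other bonds weight $\Theta$. The claim for the zero configuration is immediate. By spin reversal, it suffices to consider the indicator of an orthant $O$.

Every axis-parallel line through the box that meets $O$ has unequal boundary values, so it contains a broken bond. The pattern breaks one bond on each such line and no others. Since $\Theta$ exceeds the sum of all the corrections $v_1$, every ground state does the same.

Each site outside $O$ lies on a line that misses $O$, because $d\ge2$. The ground state therefore vanishes outside $O$. On each line in direction $e_1$ that meets $O$, its broken bond must then have $v_1\le a_1$. The energy is least exactly when $v_1=a_1$ on all these lines, which gives the pattern.

Now suppose that all the forms vanish at $\theta$. Comparing an orthant with its complement shows that both its field energy and its bond energy are independent of $a$.

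For $a\in\{2,\dots,B-1\}^d$, take the mixed difference over the steps $a\mapsto a-\epsilon_ke_k$, for $k=1,\dots,d$. The two energies give
$$\theta_a=0,\qquad\sum_k\epsilon_k\big(\theta_{a,a+e_k}-\theta_{a-e_k,a}\big)=0 .$$
The allowed vectors $\epsilon$ span $\mathbb R^d$, so each bracket vanishes. Hence $\theta$ is determined by its $O(B^{d-1})$ entries near the boundary. ∎

### Circuits in tiles

We use the standard simulation of circuits by ground states. A circuit with $h$ gates and terminals can be enforced in a lattice cube of side $h^{O(1)}$, called a *tile*. Its terminals can be placed at prescribed, well-separated sites on the surface. The tile needs fields if $d=2$.

To see this, use NAND gates, and represent each wire by a connected set of sites joined by rigid bonds. For bits, the polynomial
$$u_1u_2-2(u_1+u_2)u_3+3u_3$$
is non-negative and vanishes exactly when $u_3=u_1u_2$. Replacing $u_3$ by $1-u_3$ gives a NAND penalty. It needs only fields and a bond between each two of its wires.

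For $d\ge3$, a cube of polynomial side contains a complete graph on the wires as a minor. For $d=2$, replace crossings by planar NAND subcircuits [23]. The graph of wires and gate triangles is then planar, with its terminals on the outer face in the prescribed order. It is therefore a minor of a grid of polynomial side, with the terminals on the border. In both cases, place this layout in the centre of the tile and extend the terminals to the surface by disjoint paths.

If $d\ge3$ and there are no fields, add a reference wire adjacent to all the others and shared between tiles. Define bits relative to the reference spin. Fields in the tiles then become couplings to that wire.

### Layout

Our circuits will have size polylogarithmic in $L$, so we can fix an even tile side $q=(\log L)^{O(1)}$. Put $r=\lceil\log L\rceil$ and $p=rq$.

A *module* is a cubic core of side $p^d$, surrounded by a shell of thickness $(p^{d-1}+1)q$. Pack the lattice with $n_0$ adjacent modules, as many as fit.

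Divide each coordinate of the core into periods of length $p$. Call a position *good* if it is not among the first $q$ of its period. There are $B=(1-1/r)p^d$ good positions. The axis-parallel lines whose transverse coordinates are all good form a subdivided box of side $B$.

We now lead the two ends of every line to separate tiles in the shell. Above each face of the core, choose one transverse axis and call it lateral. The *service tiles* are:

- the outermost layer of tiles of the module;
- the tiles above each face whose lateral coordinates are not good, which form walls.

The service tiles of all modules form a connected network.

Each face is divided into period cells, each met by fewer than $p^{d-1}$ lines. Number the lines of a cell in order of non-decreasing lateral coordinate. Extend line $i$ outward to the middle of the $i$th layer of tiles. Then turn it laterally and run it to the wall of its cell.

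After turning, a line passes only above lines with smaller numbers, which have already turned. The paths are therefore disjoint, and they end on distinct tiles.

Make all but one bond of each subdivided edge rigid. The module now realizes the box of Lemma 2, with each boundary bit supplied by a service tile. Attach all unused sites to used ones by a forest of rigid bonds.

The box has fields if every lattice site has one, and has none otherwise. In the sparse-field case for $d=2$, fields are placed only in the service tiles. These occupy a fraction $O(1/r)$ of the lattice, as does the whole complement of the boxes. In every case, Lemma 2 gives
$$n_0b=m\big(1-O(1/\log m)\big),\qquad b=(\log m)^{O(1)}. \tag{4}$$

### Many degenerate ground states

All service tiles share a *message* $(\pi,\kappa,\alpha)$, copied between neighbours by rigid bonds. It consists of the parameters of a pattern $\pi$ and two non-negative integers, and has $O(\log L)$ bits. The tiles of module $\beta$ also share a switch bit $u_\beta$.

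The tile supplying boundary site $v$ outputs $u_\beta\pi(v)$. One tile in each module computes the binary digits of $u_\beta\kappa$ and $u_\beta\alpha$. It can also test whether the message equals one fixed value. Since $B\le L$ for large $L$, these circuits have size $(\log L)^{O(1)}$ with an exponent independent of the choice of $q$.

Let $H_0\ge0$ be the sum of all gate and rigid-bond penalties. On its zero set, the message, the switches and the interior bits of the boxes are free, and they determine the state.

Choose patterns $\pi_1,\dots,\pi_b$ whose linear forms are independent. Let $A\ge1$ be an integer with $K=bA\le n_0$. We *list* the $K$ messages
$$\big(\pi_i,\ E_{\theta^0}(\pi_i),\ \alpha\big),\qquad1\le i\le b,\quad0\le\alpha<A,$$
and let a different module compute the indicator of each.

Now choose arbitrary thresholds $k_{\beta i}\in\{0,\dots,A-1\}$, one for each module $\beta$ and each $i\le b$. By independence, there are vectors $\theta^\beta$ with
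$$E_{\theta^\beta}(\pi_i)=k_{\beta i}-\tfrac12\qquad\text{for all }i .$$
Give module $\beta$ the energy
$$E_{\gamma\theta^0+\theta^\beta}-u_\beta(\gamma\kappa+\alpha).$$
The last term is linear in the computed digits, so this is an energy of the lattice model. For large $\gamma$, the uniqueness statement of Lemma 2 persists in every box.

Work on the zero set of $H_0$, and fix a listed message with indices $(i,\alpha)$. The least energy of module $\beta$ is $0$ if $u_\beta=0$, and $k_{\beta i}-\frac12-\alpha$ if $u_\beta=1$. So this message has a unique minimizing state, in which
$$u_\beta=1\iff\alpha\ge k_{\beta i}. \tag{5}$$

Add multiples of the $K$ indicators to bring these $K$ minima to a common value, lower than every energy with an unlisted message. Finally, add a large multiple of $H_0$. The resulting Hamiltonian has exactly these $K$ ground states.

They are affinely independent. Indeed, each indicator is an affine function of $x$ that equals 1 on one of them and 0 on the others. By (5), the set of ground states determines all the thresholds. We have therefore constructed $W=A^{n_0b}$ distinct sets satisfying Lemma 1.

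Take $A=\lfloor n_0/b\rfloor$. By (4), $\log W\ge m\log m-O(m\log\log m)$. Lemma 1 gives
$$c_{\mathcal M}\ge\tfrac m2\log m-O(m\log\log m).$$

For $b\le N\le m$, take $A=\lfloor\min(N,n_0)/b\rfloor$. Then $K\le N$ and $A\ge N/(\log m)^{O(1)}$, so
$$C_N\ge m\log N-O(m\log\log m).$$
For $N<b$, the same bound follows from $C_N\ge0$. The matching upper bounds were proved in SI-3. ∎
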